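# Memory Pooling and the Gap to Capacity of ISI Channels under Channel Shortening Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much rate a channel-shortening detector of memory $L$ still loses once the transmit filter has been optimized for it. We consider Gaussian inputs and $N\times N$ channels with a finite impulse response and distinct singular values. When waterfilling switches off part of the weakest eigenmode and nothing else, we find the $L^{-3}$ term of the gap to capacity in closed form. If some band edge has nonzero slope, this term dominates, with two consequences. For $N\ge2$, precoding by singular value decomposition (SVD) is not asymptotically optimal: its gap exceeds that of the best filter by an explicit factor between $2$ and $N^3$. For $N=1$, the optimal filter loses asymptotically $\ln 2$ times as much as waterfilling. The gain over SVD arises because the eigenmodes can pool their detector memory. Pooling also occurs at fixed $L$: with $m$ spectral nulls, the gap stays bounded at high SNR exactly when $NL\ge m$, whereas SVD precoding needs $L\ge m$.

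## I. Introduction

The capacity of the Gaussian intersymbol interference (ISI) channel is reached by waterfilling [2], provided that the receiver can handle the memory of the filtered channel. Channel shortening, introduced by Falconer and Magee [3], replaces that receiver by a linear front end and a trellis of prescribed memory $L$. Abou-Faycal and Lapidoth [4] and Rusek and Prlja [5] optimized this detector for achievable information rate (AIR). Later work treats multiple-input multiple-output channels with ISI (MIMO-ISI) [6], the interpretation of the rate [7], iterative receivers [8] and broadcast precoding [9].

Modenini, Rusek and Colavolpe [1] added the transmit filter to the optimization. For scalar channels they described the optimal filter by $L+1$ constants, to be found numerically. For MIMO-ISI channels they diagonalized the channel by an SVD and shortened each eigenmode separately. Their experiments show the rate rising toward capacity with $L$, and they show that the waterfilling filter can be a poor choice.

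In this paper we ask *how far from capacity the best transmit filter remains, and how much of that distance is added by treating the eigenmodes separately.* A frequency-dependent rotation of the data streams costs no power and is irrelevant to a full-complexity receiver. Under channel shortening, it lets a difficult eigenmode use the detector memory of the others. We compute this effect exactly as $L\to\infty$, for channels with distinct singular values on which only the weakest eigenmode is ever switched off. For distinct singular values we also find the least memory that keeps the gap bounded at high signal-to-noise ratio (SNR).

For a *fixed* scalar filter, the shortening loss is the logarithm of a ratio of prediction errors. Its decay is a classical subject; see the survey [10], and [11] for non-analytic spectra. Our waterfilling formula belongs to that theory and serves only as a benchmark. We know of no earlier sharp asymptotics for the *optimized* filter, which changes with $L$ and has a free band edge. We borrow two main tools. One is Hanselka's theorem on characteristic polynomials [12], a relative of the Helton–Vinnikov theorem [13]. The other is Wiener–Hopf factorization, which produces a logarithm here much as it does in causal filtering [14].

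As in [1], the inputs are Gaussian and the filter length is unrestricted. Transceivers are compared at equal memory. With an alphabet of size $U$, a general memory-$L$ detector has $U^{NL}$ states, while the SVD detector splits into $N$ trellises of $U^L$ states. Our MIMO results give the price of that splitting and do not claim a gain at equal state count.

Section II fixes the model, and Section III states the main result. Section IV specializes it to scalar channels, and Section V treats fixed memory. Examples and conclusions follow in Sections VI and VII. The theorems are proved in the appendices.

## II. Preliminaries

Rates are in nats. We write $\langle h\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}h(\omega)\,d\omega$ and $x_\pm=\max(\pm x,0)$. The space of real trigonometric polynomials of degree at most $K$ is $\mathcal T_K$.

### A. System Model

The channel has the $N\times N$ response $\mathbf H(\omega)=\sum_{\ell=0}^{L_H}\mathbf H_\ell e^{-i\ell\omega}$, known at both ends, with $\det\mathbf H\not\equiv0$. The noise is white and Gaussian with variance $N_0$. Independent unit-variance Gaussian symbols pass through a transmit filter $\mathbf P(\omega)$ with $\langle\operatorname{tr}\mathbf P\mathbf P^\dagger\rangle=N$.

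A memory-$L$ detector is specified by its target response $\mathbf G^r$, or equivalently by $\mathbf Q=\mathbf I+\mathbf G^r$. Here $\mathbf Q$ ranges over the set $\mathcal Q_L$ of matrix trigonometric polynomials of degree at most $L$ that are positive definite at every frequency. With the best front end, the AIR is [5], [6]

$$
I_{\rm AIR}=\Big\langle\ln\det\mathbf Q-\operatorname{tr}\big[\mathbf Q(\mathbf I+\mathbf P^\dagger\mathbf H^\dagger\mathbf H\mathbf P/N_0)^{-1}\big]\Big\rangle+N. \tag{1}
$$

For $N=1$, its maximum over $\mathbf Q$ is the rate $I_{\rm OPT}$ of [1].

Write $\mathbf H^\dagger\mathbf H/N_0=\mathbf V\operatorname{diag}(g_n)\mathbf V^\dagger$, with $\mathbf V$ unitary and $g_1\ge\dots\ge g_N$. The waterfilling spectra are $S_n^\star=(\theta-1/g_n)_+$, where $\sum_n\langle S_n^\star\rangle=N$. Put

$$
F_n=\theta g_n,\qquad f_n^\star=1+g_nS_n^\star=\max(1,F_n).
$$

The capacity is $C=\sum_n\langle\ln f_n^\star\rangle$.

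### B. Problem Formulation

Let $C_L$ be the supremum of (1) over $\mathbf P$ and $\mathbf Q\in\mathcal Q_L$. We compare three gaps to capacity:

- $\Delta_L=C-C_L$ is the gap of the optimal filter.
- $\Delta_L^{\rm SVD}$ is the least gap when $\mathbf P=\mathbf V\operatorname{diag}(\sqrt{S_n})$ and $\mathbf Q$ is diagonal. This is the transceiver of [1].
- $\Delta_L^{\rm WF}$ is the least gap when, in addition, $S_n=S_n^\star$.

We use two assumptions, both vacuous for $N=1$.

**(A1)** $g_1(\omega)>\dots>g_N(\omega)$ for every $\omega$.

**(A2)** $F_{N-1}(\omega)>1$ for every $\omega$.

Under (A1) the $g_n$ are real analytic, and (A2) holds at all sufficiently high SNRs. A *band edge* is a frequency $\omega_j$ with

$$
F_N(\omega_j)=1,\qquad s_j:=F_N'(\omega_j)\ne0 .
$$

There are finitely many of them. We write $\epsilon_j=\operatorname{sign}s_j$.

## III. The Gap to Capacity of the Optimal Transmit Filter

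We first remove the matrices from the problem. This needs neither (A1) nor (A2).

**Theorem 1.** *Positive functions $q_1\ge\dots\ge q_N$ are the eigenvalues of some $\mathbf Q\in\mathcal Q_L$ if and only if*

$$
\sum_{n}q_n^k\in\mathcal T_{kL},\qquad k=1,\dots,N. \tag{2}
$$

*Moreover,*

$$
C_L=\sup\sum_n\Big\langle\ln q_n-\frac{q_n}{1+g_nS_n}+1\Big\rangle, \tag{3}
$$

*where the supremum is over such $q_n$ and over $S_n\ge0$ with $\sum_n\langle S_n\rangle=N$.*

Appendix A derives this from Hanselka's theorem.

The SVD transceiver requires every $q_n$ to have degree at most $L$. Condition (2) requires this only of their sum, and it allows degree $NL$ in the last power sum. This freedom is what we call memory pooling.

To measure it, fix a band edge $\omega_j$ and let $\lambda_n=F_n(\omega_j)$, so that $\lambda_1>\dots>\lambda_N=1$. Set $\sigma_0=0$ and, for $1\le k\le N$,

$$
\sigma_k=\max_{p}\frac{p(1)^2}{p(1)^2+2\sum_{n<N}\lambda_n^2\,p(\lambda_n)^2}, \tag{4}
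$$

where $p$ runs over the nonzero real polynomials of degree less than $k$. Then $0<\sigma_1\le\dots\le\sigma_N=1$. Define

$$
\kappa_j=\sum_{k=1}^N\frac1{k^3}\ln\frac{1+\sigma_k}{1+\sigma_{k-1}}. \tag{5}
$$

We can now state our main result.

**Theorem 2.** *Fix a channel and a noise level that satisfy (A1) and (A2). As $L\to\infty$, up to errors $O(L^{-4}\ln^4L)$,*

$$
\Delta_L=\frac{\sum_j\kappa_js_j^2}{12\pi^2L^3},\qquad
\Delta_L^{\rm SVD}=\frac{\ln2\,\sum_js_j^2}{12\pi^2L^3},\qquad
\Delta_L^{\rm WF}=\frac{\sum_js_j^2}{12\pi^2L^3}.
$$

The proof occupies Appendix B.

**Corollary 1.** *Let $N\ge2$. If (A1) and (A2) hold and there is a band edge, then*

$$
2<\lim_{L\to\infty}\Delta_L^{\rm SVD}/\Delta_L<N^3 .
$$

*If (A1) holds and $\det\mathbf H$ vanishes at some frequency, this limit tends to $N^3$ as $N_0\to0$.*

*Proof.* The logarithms in (5) are nonnegative and add up to $\ln2$. Also $\sigma_1=(1+2\sum_{n<N}\lambda_n^2)^{-1}\in(0,\frac13)$. Hence

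$$
N^{-3}\ln2<\kappa_j<\tfrac18\ln2+\tfrac78\ln\tfrac43<\tfrac12\ln2 .
$$

Now let $\det\mathbf H$ vanish somewhere and let $N_0\to0$. Then $\theta\to1$, and band edges exist and approach the zeros of $\det \mathbf H$. At each edge, $N_0\lambda_1,\dots,N_0\lambda_{N-1}$ have distinct positive limits. For $\deg p<N-1$, Lagrange interpolation gives $p(1)=\sum_{n<N}c_np(\lambda_n)$ with bounded $c_n$. By Cauchy–Schwarz, $\sigma_{N-1}\le\sum_{n<N}c_n^2/(2\lambda_n^2)\to0$. Thus $\kappa_j\to N^{-3}\ln2$. ∎

In this limit, the optimal filter with memory $L$ has the same leading gap as the SVD transceiver with memory $NL$.

Band edges are essential to this behavior. If $F_N\ge1$ everywhere, then $q_n=F_n$ satisfies (2) for $L\ge L_H$, and $\Delta_L=0$.

## IV. Interlude: Scalar Channels

For $N=1$, every $\kappa_j$ equals $\ln2$. Therefore, on every scalar channel and at every SNR with a band edge,

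$$
\Delta_L/\Delta_L^{\rm WF}\longrightarrow\ln2 .
$$

Optimizing the filter thus removes about $30.7\%$ of the waterfilling loss, whatever the channel.

The proof also yields an explicit substitute for the numerical search in [1]. Drop the index $n$. Let $f^\star_{[L]}$ be the Fourier partial sum of $f^\star$ of degree $L$, and let $W(\xi)=\exp\big(i\tfrac{\ln2}{\pi}(\xi-\operatorname{artanh}\xi)\big)$. Put

$$
q^\circ(\omega)=f^\star_{[L]}(\omega)+\sum_j\frac{|s_j|}{2\pi}\sum_{0<|\ell|\le L}\frac{1-W\big(\epsilon_j\ell/(L+\frac12)\big)}{\ell^2}\,e^{i\ell(\omega-\omega_j)}, \tag{6}
$$

$$
S^\circ=\Big(\sqrt{\theta q^\circ/g}-1/g\Big)_+ .
$$

**Theorem 3.** *Let $N=1$ and $L\to\infty$. The spectrum $S^\circ/\langle S^\circ\rangle$ achieves $C_L-O(L^{-4}\ln^4L)$. Every optimal spectrum equals $S^\circ+o(1/L)$ uniformly. Near each band edge $\omega_j$, its transition between zero and positive power occurs at*

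$$
\omega_j-\epsilon_j\frac{\ln2}{\pi L}+o(1/L).
$$

The proof is in Appendix C. The optimal filter therefore occupies a slightly wider band than waterfilling. To first order, the extra width at each edge depends on neither the channel nor the SNR.

## V. Memory Pooling at Fixed Memory

Pooling is already present for small $L$. Let $m$ be the number of zeros of $\det\mathbf H(\omega)$ in one period, counted with multiplicity.

**Theorem 4.** *Assume (A1), fix $L$, and let $N_0\to0$.*

1. *$\Delta_L$ stays bounded if $NL\ge m$, and tends to infinity otherwise.*
2. *$\Delta_L^{\rm SVD}$ stays bounded if $L\ge m$, and tends to infinity otherwise.*

The proof is in Appendix D.

## VI. Examples

For $N=2$, formula (5) reads

$$
\kappa_j=\frac18\ln2+\frac78\ln\Big(1+\frac1{1+2\lambda_1^2}\Big).
$$

The gain over SVD precoding grows quickly with the strength of the first eigenmode:

| $\lambda_1$ | $\to1$ | $2$ | $4$ | $10$ | $\to\infty$ |
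|---|---|---|---|---|---|
| $\ln2/\kappa_j$ | $2.05$ | $3.88$ | $6.15$ | $7.62$ | $8$ |

Take $\mathbf H=\operatorname{diag}\big(2,(1+e^{-i\omega})/\sqrt2\big)$ at the noise level where $\theta=N_0$, which is $N_0\approx2.15$. Then $F_1=4$ and $F_2=1+\cos\omega$. The edges are $\pm\pi/2$, with $|s_j|=1$. The limits of $L^3\Delta_L^{\rm WF}$, $L^3\Delta_L^{\rm SVD}$ and $L^3\Delta_L$ are about $0.0169$, $0.0117$ and $0.0019$. Mixing the streams pays even though the channel is already diagonal.

For Theorem 4, take $\mathbf H=\operatorname{diag}(3,1-e^{-2i\omega})$, so that $m=2$. With $L=1$, the optimal filter stays within a constant of capacity at high SNR, while the SVD gap diverges.

## VII. Conclusion

Under (A1) and (A2), we have found the leading gap to capacity that band edges cause for an optimally filtered channel-shortening system. On scalar channels, optimization multiplies the waterfilling loss by $\ln2$. On MIMO-ISI channels, memory pooling divides the loss by a further factor between $2$ and $N^3$.

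Theorem 2 does not cover two eigenmodes that are switched off at the same frequency, because the constraints (2) then degenerate. Nor does it cover the ideally bandlimited channel of [1], whose response is discontinuous.

## Appendix A: Proof of Theorem 1

Condition (2) is necessary because $\sum_nq_n^k=\operatorname{tr}\mathbf Q^k$. For sufficiency we use the following result.

*Hanselka's theorem [12, Theorem 1]. Suppose that $\chi\in\mathbb R[y,t]$ is monic in $t$ and that $\chi(y,\cdot)$ has only real roots for every real $y$. Then $\chi=\det(t\mathbf I-\mathbf A(y))$ for a symmetric matrix $\mathbf A$ with entries in $\mathbb R[y]$.*

Let $y=\tan(\omega/2)$. Multiplication by $(1+y^2)^K$ maps $\mathcal T_K$ bijectively onto the real polynomials in $y$ of degree at most $2K$. By (2) and Newton's identities, the $k$th elementary symmetric function of the $q_n$ lies in $\mathcal T_{kL}$. Hence Hanselka's theorem applies to $\prod_n\big(t-(1+y^2)^Lq_n\big)$.

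The resulting matrix has norm $(1+y^2)^Lq_1$, and $q_1$ is bounded. Its entries therefore have degree at most $2L$. So $\mathbf Q=(1+y^2)^{-L}\mathbf A$ has entries in $\mathcal T_L$. Its eigenvalues are the $q_n$, also at $\omega=\pi$ by continuity of the characteristic polynomial.

For (3), recall the trace inequality $\operatorname{tr}(\mathbf A\mathbf B^{-1})\ge\sum_na_n/b_n$. It holds for $\mathbf A\succeq0$ and $\mathbf B\succ0$ with eigenvalues $a_n$ and $b_n$ in decreasing order.

Let $\boldsymbol\Gamma=\mathbf H^\dagger\mathbf H/N_0$, and let $f_1\ge\dots\ge f_N$ be the eigenvalues of $\mathbf I+\mathbf P^\dagger\boldsymbol\Gamma\mathbf P$. Then (1) is at most $\sum_n\langle\ln q_n-q_n/f_n+1\rangle$. Also, for $\varepsilon>0$,

$$
\operatorname{tr}\mathbf P\mathbf P^\dagger\ge\operatorname{tr}\big[\boldsymbol\Gamma^{1/2}\mathbf P\mathbf P^\dagger\boldsymbol\Gamma^{1/2}(\boldsymbol\Gamma+\varepsilon\mathbf I)^{-1}\big]\ge\sum_n\frac{f_n-1}{g_n+\varepsilon}.
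$$

Letting $\varepsilon\to0$ shows that $f_n=1+g_nS_n$ with $\sum_n\langle S_n\rangle\le N$. Adding power cannot decrease the objective in (3), so $C_L$ is at most that supremum.

Conversely, write $\mathbf Q=\mathbf U\operatorname{diag}(q_n)\mathbf U^\dagger$ with $\mathbf U$ unitary. The filter $\mathbf P=\mathbf V\operatorname{diag}(\sqrt{S_n})\mathbf U^\dagger$ attains the objective in (3). ∎

## Appendix B: Proof of Theorem 2

We eliminate the transmit spectra, construct a profile for one band edge on the real line, and transfer it to the circle. The profile supplies both a design and a certificate of its near-optimality.

Put $\eta=L^{-2}\ln L$. Implied constants depend only on the channel and on $N_0$.

### Step 1: Eliminating the spectra

Let $d(y)=y-1-\ln y$. At each frequency define

$$
\Lambda_n(q,S)=\frac q{1+g_nS}-1-\ln\frac q{f_n^\star}+\frac{S-S_n^\star}\theta,\qquad\Psi_n(q)=\min_{S\ge0}\Lambda_n(q,S).
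$$

By the power constraint, the gap to capacity of a design in (3) equals $\sum_n\langle\Lambda_n(q_n,S_n)\rangle$. This is at least $\sum_n\langle\Psi_n(q_n)\rangle$.

The minimizing $S$ satisfies $1+g_nS=f:=\max(1,\sqrt{qF_n})$. Substitution gives

$$
\Psi_n(q)=d(q/f)+d(f/f_n^\star)+(f-1)(1/F_n-1)_+,\qquad\Psi_n'(q)=\frac1f-\frac1q, \tag{7}
$$

where the third summand is zero when $f=1$. We have $\Psi_n(f_n^\star)=0$, and $f$ lies between $f_n^\star$ and $\sqrt{qf_n^\star}$. Integrating $\Psi_n'$ therefore gives

$$
\Psi_n(q)\ge2d\big(\sqrt{q/f_n^\star}\big). \tag{8}
$$

The second derivative is $q^{-2}$ if $qF_n<1$, and $q^{-2}(1-\frac12\sqrt{q/F_n})$ if $qF_n>1$. In the latter case, $q\le\frac32f_n^\star$ implies $q/F_n\le\frac94$. Thus $\Psi_n'$ is continuous and, almost everywhere,

$$
\Psi_n''(q)\ge\frac1{4q^2}\qquad(0<q\le\tfrac32f_n^\star). \tag{9}
$$

**Lemma 1.** *If the eigenvalues of a sequence $\mathbf Q\in\mathcal Q_L$ satisfy $\sum_n\langle\Psi_n(q_n)\rangle=o(1/L)$, then $q_n\to f_n^\star$ uniformly.*

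*Proof.* Let $B=\max q_1$. Bernstein's inequality, applied to the quadratic forms of $\mathbf Q$, gives $\|\mathbf Q'\|\le LB$. Hence each $q_n$ is $LB$-Lipschitz. In particular $q_1\ge B/2$ on an interval of length $1/L$, so (8) forces $B$ to stay bounded. Any fixed deviation of $q_n$ from $f_n^\star$ would then persist on an interval of length of order $1/L$, contradicting (8). ∎

### Step 2: The edge profile

Fix an edge and omit its index. Let $w_n=2\lambda_n^2$ for $n<N$, and let $w_N=1$. Let $K_0=0$. For $1\le k\le N$, let $K_k$ be the polynomial of degree less than $k$ that satisfies

$$
\sum_nw_nK_k(\lambda_n)p(\lambda_n)=p(1)\qquad(\deg p<k). \tag{10}
$$

By Cauchy–Schwarz and (4), $K_k(1)=\sum_nw_nK_k(\lambda_n)^2=\sigma_k$.

For real $\xi$, put $k(\xi)=\min(\lfloor|\xi|\rfloor,N)$ and $\sigma(\xi)=\sigma_{k(\xi)}$. Using principal branches, define

$$
\beta_k=\frac1{2\pi}\ln\frac{1+\sigma_k}{1+\sigma_{k-1}},\qquad\tau=2\sum_k\frac{\beta_k}k,
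$$

$$
G_0(z)=\prod_{k=1}^N\Big(\frac{k-z}{k+z}\Big)^{i\beta_k},\qquad G(z)=e^{i\tau z}G_0(z).
$$

The function $G_0$ is bounded and analytic off $(-\infty,-1]\cup[1,\infty)$. The boundary values of $G$ from above and below are

$$
G_\pm(\xi)=(1+\sigma(\xi))^{\pm1/2}e^{i\tau\xi+i\phi(\xi)},\qquad\phi(\xi)=\sum_k\beta_k\ln\Big|\frac{k-\xi}{k+\xi}\Big|.
$$

The choice of $\tau$ cancels the linear term at the origin, leaving

$$
G(z)=1-\frac{i\kappa}{3\pi}z^3+O(z^5). \tag{11}
$$

With the convention $\hat h(\xi)=\int h(x)e^{-i\xi x}dx$, define real continuous functions of $x$ by

$$
\hat\delta=\frac{1-G_-}{\xi^2},\qquad\hat\mu=\frac{1-G_+}{\xi^2},\qquad\hat\rho(\xi;t)=\frac{K_{k(\xi)}(t)\,G_-(\xi)}{\xi^2}.
$$

Here $\rho$ is a polynomial in the parameter $t$. Put

$$
r_n=\rho(\cdot\,;\lambda_n),\qquad e_n=w_nr_n\quad(n<N),\qquad e_N=r_N+\delta .
$$

Since $G_+-G_-=\sigma G_-$, we have $r_N=\delta-\mu$. By (10),

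$$
\sum_n\lambda_n^{k-1}\hat e_n(\xi)=\xi^{-2}\qquad(|\xi|>k,\ 1\le k\le N). \tag{12}
$$

**Lemma 2.** *Let $u=x_++\delta$ and $v=x_-+\mu$. Then $u>0=v$ for $x>-\tau$, and $v>0=u$ for $x<-\tau$. Moreover, with norms in $L^2(\mathbb R)$,*

$$
J:=\frac12\sum_nw_n\|r_n\|^2+\frac12\|\delta\|^2+\int x_-u\,dx=\frac{\kappa}{6\pi}.
$$

*Proof.* Shift the inversion contours of $\mu$ and $\delta$ to $\mathbb R+i$ and $\mathbb R-i$, respectively. Since $\frac1{2\pi}\int_{\mathbb R\pm i}e^{izx}z^{-2}dz=-x_\mp$, we obtain

$$
v(x)=-\frac1{2\pi}\int_{\mathbb R+i}G_0(z)e^{iz(x+\tau)}\frac{dz}{z^2},\qquad
u(x)=-\frac1{2\pi}\int_{\mathbb R-i}G_0(z)e^{iz(x+\tau)}\frac{dz}{z^2}.
$$

Closing the contours away from the real axis gives $v=0$ for $x\ge-\tau$ and $u=0$ for $x\le-\tau$.

For $y>0$, subtract the vanishing value $v(-\tau+y)$ from $v(-\tau-y)$, and treat $u$ symmetrically. Moving the contours back to the axis picks up a half residue at $0$:

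$$
v(-\tau-y)=y-\frac2\pi\int_0^\infty(1+\sigma)^{1/2}\sin\phi\,\frac{\sin\xi y}{\xi^2}\,d\xi,
$$

$$
u(-\tau+y)=y+\frac2\pi\int_0^\infty(1+\sigma)^{-1/2}\sin\phi\,\frac{\sin\xi y}{\xi^2}\,d\xi .
$$

As in Bode's phase-area formula [15],

$$
\int_0^\infty\frac{|\phi|}{\xi}\,d\xi=\frac{\pi^2}2\sum_k\beta_k=\frac{\pi\ln2}4 .
$$

Each correction to $y$ is therefore at most $y\ln2/\sqrt2<y/2$ in absolute value. This proves positivity.

Since $uv=0$ and $\mu=0$ on $x\ge0$, we have $\int x_-u=-\int\mu u=-\int\mu\delta$. Hence

$$
2J=\sum_nw_n\|r_n\|^2+\|r_N\|^2-\|\mu\|^2 .
$$

Parseval's identity gives

$$
4\pi J=\int\Big[\frac{\sigma}{1+\sigma}+\frac{\sigma^2}{1+\sigma}-|1-G_+|^2\Big]\frac{d\xi}{\xi^4}=2\int\operatorname{Re}(G_+-1)\frac{d\xi}{\xi^4}.
$$

The function $G$ is bounded in the upper half-plane. By (11), $(G-1)/z^4$ has a simple pole at $0$ with residue $-i\kappa/(3\pi)$. Its principal-value integral is $i\pi$ times this residue, namely $\kappa/3$. Thus $J=\kappa/(6\pi)$. ∎

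### Step 3: From the line to the circle

Let $h$ be $\delta$, $\mu$, a coefficient of $\rho$, or a linear combination of these. Then $\hat h$ is bounded, and both $\hat h$ and $\hat h'$ are $O(\xi^{-2})$ at infinity. It is smooth except at $\pm1,\dots,\pm N$. Near those points, $\hat h'$ is at most a constant over the distance to the point. Hence

$$
\int\sup_{|\zeta|\le\varepsilon}|\hat h(\xi+\zeta)-\hat h(\xi)|\,d\xi=O\big(\varepsilon\ln(1/\varepsilon)\big). \tag{13}
$$

Shifting $\xi$ by $\pi/x$ in the inversion integral now gives $h(x)=O\big(\ln(2+|x|)/(1+|x|)\big)$.

Let $M=L+\frac1{2N}$. For $1\le k\le N$, an integer $\ell$ has $|\ell|/M<k$ if $|\ell|\le kL$, and $|\ell|/M>k$ otherwise. For a function $h$ belonging to edge $j$, set $a_j=|s_j|/M$ and $x=\epsilon_jM(\omega-\omega_j)$, and define

$$
h^{[j]}(\omega)=\frac{a_j}{2\pi M}\sum_{\ell\in\mathbb Z}\hat h(\ell/M)\,e^{i\ell x/M}.
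$$

We claim that

$$
h^{[j]}(\omega)=a_jh(x)+O(\eta)\qquad(|\omega-\omega_j|\le\pi). \tag{14}
$$

To see this, replace $\hat h$ by the step function that equals $\hat h(\ell/M)$ within distance $1/(2M)$ of $\ell/M$. By (13), the inverse transform changes by $O(\ln M/M)$ uniformly. The new inverse transform is $\frac{\sin(x/2M)}{x/2M}\,h^{[j]}/a_j$. For $|x|\le\pi M$, the sine factor is at least $2/\pi$ and equals $1+O(x^2/M^2)$. The decay of $h$ then gives (14).

It follows that

$$
h^{[j]}=O(1/L),\qquad|\omega-\omega_j|\,h^{[j]}=O(\eta),\qquad\langle|h^{[j]}|\rangle=O(\eta\ln L). \tag{15}
$$

In particular, a factor $c+O(|\omega-\omega_j|+1/L)$ that multiplies $h^{[j]}$ may be replaced by $c$ at a cost $O(\eta)$. We call this *freezing*. Also, for functions $h_j$ belonging to the different edges, (14) and (15) give

$$
\Big\langle\Big(\sum_jh_j^{[j]}+O(\eta)\Big)^2\Big\rangle=\sum_j\frac{s_j^2\|h_j\|^2}{2\pi M^3}+O(\eta^2\ln L). \tag{16}
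$$

From now on, inside a sum over $j$, the profiles and the numbers $\lambda_n$ are those of edge $j$.

### Step 4: Achievability

*The detector.* Put $\tilde q_n=f_n^\star+\sum_je_n^{[j]}$. By freezing, $\sum_n\tilde q_n^k=T_k+O(\eta)$, where

$$
T_k=\sum_n(f_n^\star)^k+k\sum_j\sum_n\lambda_n^{k-1}e_n^{[j]}.
$$

The first sum is continuous and piecewise analytic. Its derivative jumps by $k|s_j|$ at $\omega_j$ and nowhere else. Its $\ell$th Fourier coefficient is therefore

$$
-\frac{k}{2\pi\ell^2}\sum_j|s_j|e^{-i\ell\omega_j}+O(|\ell|^{-3}).
$$

For $|\ell|>kL$, the second part of $T_k$ cancels the leading term exactly, by (12). So $T_k$ is within $O(L^{-2})$ of its Fourier partial sum of degree $kL$.

By (A1) and (A2), the values $f_n^\star(\omega)$ are uniformly separated. The Jacobian of the first $N$ power sums is a scaled Vandermonde matrix, and it is uniformly invertible near these values. The inverse function theorem gives, for large $L$, ordered positive functions

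$$
q_n^\circ=f_n^\star+\sum_je_n^{[j]}+O(\eta) \tag{17}
$$

whose power sums are exactly those partial sums. They satisfy (2).

*The received spectra.* Let $f_n^\circ=\max(1,\sqrt{q_n^\circ F_n})$. We claim that

$$
f_n^\circ-f_n^\star=\sum_j\lambda_n^2r_n^{[j]}+O(\eta)\quad(n<N),\qquad f_N^\circ-f_N^\star=\sum_j\delta^{[j]}+O(\eta). \tag{18}
$$

For $n<N$, expand the square root. For $n=N$, fix small disjoint neighborhoods of the edges on which $(F_N-1)/(a_jx)\ge\frac12$. Outside them, both sides of (18) are $O(\eta)$. Inside, fix a large constant $X>\tau$ and distinguish three cases.

- If $|x|\le X$, the identity $x+x_++e_N=2u-v$ gives
$$
\sqrt{q_N^\circ F_N}=1+\tfrac12a_j\big(2u(x)-v(x)\big)+O(\eta). \tag{19}
$$
By Lemma 2, $f_N^\circ=1+a_ju+O(\eta)$, which is (18).
- If $x>X$, then $q_N^\circ F_N>1$, because $q_N^\circ-f_N^\star=O(1/L)$ and $X$ is large. Thus $f_N^\circ=F_N+\frac12a_je_N+O(\eta)$, and here $e_N=2\delta$.
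- If $x<-X$, then likewise $q_N^\circ F_N<1$. Thus $f_N^\circ=f_N^\star=1$, and here $\delta=0$.

This proves (18). Subtracting it from (17) gives, for every $n$,

$$
q_n^\circ-f_n^\circ=\sum_j\lambda_n^2r_n^{[j]}+O(\eta). \tag{20}
$$

*The loss.* Insert (18) and (20) into (7). For the first two summands, use $d(1+y)=\frac12(y+O(y^2))^2$, freezing and (16). They produce the terms $\frac12w_n\|r_n\|^2$ and $\frac12\|\delta\|^2$ of $J$.

The third summand is nonzero only when $n=N$ and $F_N<1<q_N^\circ F_N$. Outside the edge neighborhoods, both of its factors are then $O(\eta)$. Inside, it is supported on $-X\le x\le0$, where it equals $a_j^2x_-u+O(\eta/L)$. By Lemma 2,

$$
\sum_n\langle\Psi_n(q_n^\circ)\rangle=\sum_j\frac{s_j^2}{2\pi M^3}\cdot\frac{\kappa_j}{6\pi}+O(\eta^2\ln L). \tag{21}
$$

*The power.* Let $S_n^\circ$ minimize $\Lambda_n(q_n^\circ,\cdot)$. Wherever $S_n^\circ$ or $S_n^\star$ is positive, $F_n\ge\frac12$ for large $L$. By (15) and (18), the total power is $N+O(\eta\ln L)$. Rescale all spectra by a common factor to make it $N$.

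At each frequency, $S_n^\circ$ is either zero or a stationary point of $\Lambda_n(q_n^\circ,\cdot)$. The rescaling therefore costs only $O(\eta^2\ln^2L)=O(L^{-4}\ln^4L)$. Together with (21), this proves the upper bound on $\Delta_L$.

### Step 5: Converse

Write

$$
\sum_j\rho^{[j]}(\omega;t)=\sum_{k=1}^NR_k(\omega)t^{k-1}.
$$

The coefficient of $t^{k-1}$ in $\hat\rho$ vanishes for $|\xi|<k$. Hence $R_k$ is orthogonal to $\mathcal T_{kL}$. Define

$$
\tilde\Psi_n(t)=\Psi_n(t)-\sum_kR_k\,t^k/k .
$$

For every family that satisfies (2), $\sum_n\langle\tilde\Psi_n(q_n)\rangle=\sum_n\langle\Psi_n(q_n)\rangle$.

By (7), (20) and freezing, both $\Psi_n'(q_n^\circ)$ and $\sum_kR_k(q_n^\circ)^{k-1}$ equal $\sum_jr_n^{[j]}+O(\eta)$. Thus $\tilde\Psi_n'(q_n^\circ)=O(\eta)$. Since $R_k=O(1/L)$, (9) shows that $\tilde\Psi_n$ is uniformly strongly convex on $[\frac12f_n^\star,\frac32f_n^\star]$ for large $L$.

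Take any designs within $L^{-4}$ of the supremum in (3). Their gaps are $O(L^{-3})$ by Step 4, so Lemma 1 places their $q_n$ in that interval. Apply strong convexity pointwise, sum over $n$ and average. For some $c>0$ we get

$$
\sum_n\langle\Psi_n(q_n)\rangle\ge\sum_n\langle\Psi_n(q_n^\circ)\rangle+c\sum_n\langle(q_n-q_n^\circ)^2\rangle-O(\eta^2). \tag{22}
$$

With (21), this proves the lower bound on $\Delta_L$.

### Step 6: The two SVD transceivers

Now each $q_n$ lies in $\mathcal T_L$. For $n<N$, the function $f_n^\star$ is analytic. Its Fourier partial sums give an exponentially small loss and an exponentially small change of power. These modes may also be dropped from the lower bound, since $\Psi_n\ge0$.

For the last mode, apply Steps 2–5 to the single function $F_N$. Then $\sigma_1=1$ and $\kappa_j=\ln2$, which gives $\Delta_L^{\rm SVD}$.

With waterfilling, the loss of the last mode is $\langle\Psi(q)\rangle$, where $\Psi(q)=d(q/f_N^\star)\ge\Psi_N(q)$. Take $M=L+\frac12$ and $\hat h=\xi^{-2}\mathbf 1_{|\xi|>1}$. Step 3 applies to this $h$. Let $R=\sum_jh^{[j]}$, which is orthogonal to $\mathcal T_L$.

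The Fourier computation in Step 4 shows that the degree-$L$ partial sum of $f_N^\star$ is $q^\circ=f_N^\star+R+O(\eta)$. Freezing gives $\Psi'(q^\circ)=R+O(\eta)$. Step 5, applied to $\Psi(t)-Rt$, shows that $q^\circ$ is optimal up to $O(\eta^2)$. Its loss follows from (16) and $\frac12\|h\|^2=\frac1{6\pi}$. This gives $\Delta_L^{\rm WF}$. ∎

## Appendix C: Proof of Theorem 3

For $N=1$ we have $\tau=(\ln2)/\pi$ and $M=L+\frac12$. Also $\hat e_1=(1-W)/\xi^2$ on $(-1,1)$, with $\hat e_1(0)=0$. Hence (6) is exactly the polynomial built in Step 4, and the first claim follows.

By [1], [5], the rate of a spectrum $S$ is $-\ln\min_A\langle|A(e^{i\omega})|^2/(1+gS)\rangle$. Here $A$ ranges over the compact set of monic polynomials of degree $L$ with zeros in the closed unit disc. For fixed $A$, the minimum over $S$ is attained by pointwise Lagrange minimization, and its value is continuous in $A$. So an optimal pair $(q,S)$ exists. Every optimal pair has the form found in [1],

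$$
S=\Big(\sqrt{\theta'q/g}-1/g\Big)_+
$$

for some $\theta'>0$.

By Step 4 and (22), $\langle(q-q^\circ)^2\rangle=O(L^{-4}\ln^4L)$. Both functions lie in $\mathcal T_L$, so

$$
\max|q-q^\circ|\le\sqrt{2L+1}\,\langle(q-q^\circ)^2\rangle^{1/2}=o(1/L).
$$

With this $q$ fixed, regard the power of $S$ as a function of $\theta'$. It is nondecreasing and equals $1+o(1/L)$ at $\theta$. Its slope near $\theta$ is bounded below, because $F>1$ on some fixed closed interval. Hence $\theta'=\theta+o(1/L)$, and uniformly

$$
1+gS=\max\big(1,\sqrt{q^\circ F}+o(1/L)\big).
$$

Since $g$ is bounded below wherever $S$ or $S^\circ$ is positive, $S=S^\circ+o(1/L)$.

Fix $\varepsilon>0$. By (19) and Lemma 2, for large $L$ we have $S=0$ on $-X\le x\le-\tau-\varepsilon$ and $S>0$ on $-\tau+\varepsilon\le x\le X$. On the rest of the edge neighborhood, $\sqrt{q^\circ F}-1$ has the sign of $x$ and magnitude at least $a_j$, provided $X$ is large. The transition therefore occurs at $x=-\tau+o(1)$. ∎

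## Appendix D: Proof of Theorem 4

Let $\gamma_n=N_0g_n$, which does not depend on $N_0$. Let $Z$ be a polynomial of degree $m$ in $e^{i\omega}$ with the same real zeros as $\det\mathbf H$, including multiplicities. Write $\asymp$ for equality up to factors bounded above and below, uniformly in $\omega$ and in small $N_0$.

By (A1), $\gamma_n\asymp1$ for $n<N$, and $\gamma_N\asymp|Z|^2$. Since $\theta\to1$, we have $f_n^\star\asymp1+g_n$ and $N_0f_n^\star\to\gamma_n$.

*Sufficiency.* If $NL\ge m$, factor $Z=Z_1\cdots Z_N$ with each degree at most $L$. Let $\mathbf A$ be bidiagonal, with diagonal entries $Z_n$ and ones above the diagonal. Its determinant is $Z$, and its rank is everywhere at least $N-1$. So the ordered eigenvalues of $\mathbf A^\dagger\mathbf A$ are $\asymp\gamma_n$.

Consequently, $\mathbf Q=\mathbf I+\mathbf A^\dagger\mathbf A/N_0\in\mathcal Q_L$ has $q_n\asymp1+g_n$. With $S_n=1$, the objective in (3) is $C-O(1)$. For the SVD transceiver with $L\ge m$, use $q_n=1/N_0$ for $n<N$ and $q_N=1+|Z|^2/N_0$.

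*Necessity.* Suppose that some designs have bounded gaps along a sequence $N_0\to0$. By (8), which does not use (A2), the sum $\sum_n\langle d(\sqrt{q_n/f_n^\star})\rangle$ is bounded. Since $d(y)\ge y/2-1$, so is $\langle\|N_0\mathbf Q\|^{1/2}\rangle$.

The degree is fixed, so a subsequence of $N_0\mathbf Q$ converges to a trigonometric polynomial $\bar{\mathbf Q}\succeq0$ of degree at most $L$. Let $\bar q_n$ be the limit of $N_0q_n$. Fatou's lemma gives

$$
\sum_n\big\langle d\big(\sqrt{\bar q_n/\gamma_n}\big)\big\rangle<\infty .
$$

Thus $\det\bar{\mathbf Q}\not\equiv0$, and $\sqrt{\bar q_N}/|Z|$ is integrable.

By Rellich's theorem, the eigenvalues of the analytic Hermitian family $\bar{\mathbf Q}$ can locally be labeled as analytic functions. They are nonnegative, so each vanishes to an even order. At a zero of $Z$ of order $m'$, integrability then forces $\bar q_N$ to vanish to order at least $2m'$.

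Hence the nonzero polynomial $\det\bar{\mathbf Q}\in\mathcal T_{NL}$ has at least $2m$ zeros in a period, and $m\le NL$. For the SVD transceiver, $\bar q_N$ itself lies in $\mathcal T_L$, and $m\le L$. ∎
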